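# An Accelerated Row-Action Mirror Descent Method and the Gain from Subsets in Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Poisson Maximum Likelihood reconstruction with a nonnegative system matrix having $n$ columns and $N$ nonzero entries. We develop a randomized method which processes one row at a time and certifies accuracy $\varepsilon$ in the log-likelihood per count. Its expected cost is $\tilde O(N+N/\sqrt{k_*\varepsilon})$ operations of real arithmetic, where $k_*\ge1$ is an effective number of subsets which the method need not know. When the nonzero entries within each row are comparable, the cost is $\tilde O(N+\sqrt{Nn/\varepsilon})$, against $\tilde O(N/\varepsilon)$ for the EM algorithm. The same estimate holds for the line model of Positron Emission Tomography when the voxel sensitivities are comparable. We also show that deterministic methods which access the matrix only by projecting and back-projecting prescribed subsets need $\Omega(\varepsilon^{-1/2})$ passes over the data in the worst case, however large $k_*$ is.

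**Key words:** positron emission tomography, maximum likelihood, ordered subsets, mirror descent, row-action methods, complexity.

## 1 Introduction

The purpose of this paper is to *prove* that working with small portions of the data speeds up Maximum Likelihood (ML) reconstruction in Positron Emission Tomography (PET), and to estimate the gain.

Such methods are standard in practice ([Hud94], [Bro96]). Ben-Tal, Margalit and Nemirovski [BMN01] gave an efficiency estimate for one of them, Ordered Subsets Mirror Descent (OSMD). As they point out in their Remark 5.1, the estimate is worse than the one for Mirror Descent without subsets, so the case for subsets remained empirical. Their estimate also involves a Lipschitz constant of the likelihood, which can be arbitrarily large.

Our Row-Action Mirror Descent (RAMD) method needs, on average and up to logarithmic factors,

$$1+\frac1{\sqrt{k_*\varepsilon}}$$

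passes over the data, a pass meaning $N$ operations of real arithmetic. No Lipschitz constant, positive background or condition number is involved. The number $k_*\ge 1$ is defined in Section 2. For matrices with comparable nonzero entries in each row it is at least of order $N/n$, the number of subsets at which processing a subset costs as much as updating the image. The method then gains a factor $\sqrt{N/n}$, up to logarithms, even over a full-gradient method running at the accelerated rate $1/t^2$.

Section 2 states the problem and reviews the known estimates. An accelerated Mirror Descent scheme with implicit steps is studied in Section 3. In Section 4 we carry out these steps by row actions and prove the main result, Theorem 4.1. We also show there that deterministic methods based on projections of prescribed subsets cannot achieve this gain. Section 5 contains applications to PET and to mixture models.

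## 2 The optimization problem

Let $A$ be a nonnegative $m\times n$ matrix with rows $a_i^T$ and without zero rows or columns. Let $b\ge0$ and $y>0$ be vectors in $\mathbf R^m$ with $\sum_iy_i=1$. The problem is

$$F(x)\equiv \mathbf 1^Tx-\sum_{i=1}^m y_i\ln w_i(x)\to\min\mid x\ge0,\qquad w_i(x)=a_i^Tx+b_i. \tag{1}$$

In PET, bin $i$ registers a Poisson number $Y_i$ of events with mean $\sum_jp_{ij}\lambda_j+r_i$. Here $\lambda$ is the image and $r_i\ge0$ is a known background. Let $p_j=\sum_ip_{ij}$ be the sensitivity of voxel $j$. Discard the bins with $Y_i=0$, as well as zero rows and columns, and let $B$ be the total remaining count. After the substitution

$$x_j=p_j\lambda_j/B,\qquad a_{ij}=p_{ij}/p_j,\qquad b_i=r_i/B,\qquad y_i=Y_i/B, \tag{2}$$

the negative log-likelihood becomes $BF(x)+\text{const}$.

We denote by $x_*$ a minimizer in (1) and put $F_*=F(x_*)$, $w_i^*=w_i(x_*)$. The $w_i^*$ do not depend on the choice of $x_*$. The optimality conditions give

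$$\sum_i\frac{y_i}{w_i^*}\,a_i\le\mathbf 1,\qquad \mathbf 1^Tx_*\le1. \tag{3}$$

Let $s_i$ be the number of nonzero entries in $a_i$, and let $N=\sum_is_i$, $\beta_i=s_i/N$, $y_{\min}=\min_i y_i$. For a target accuracy $\varepsilon\in(0,1]$ we put

$$\mathcal L=\ln\frac{3N}{y_{\min}\,\varepsilon}.$$

Throughout, $O(1)$ stands for positive absolute constants, and $\tilde O$ hides powers of $\mathcal L$. Operations, including $\exp$, $\ln$ and drawing a uniform random number, are exact and have unit cost.

**The effective number of subsets.** Define $k_*$ by

$$\frac1{k_*}=\sum_i\beta_i\,\frac{y_i\|a_i\|_\infty}{w_i^*}. \tag{4}$$

The fraction in the $i$th term is the largest contribution of row $i$ to the back-projection (3) at a single voxel. Thus $k_*$ is large when every voxel is determined by many rows. It can be bounded without looking at the data.

**Lemma 2.1** *One has $k_*\ge1$. If $\xi\ge0$ satisfies $a_i^T\xi\ge s_i\|a_i\|_\infty$ for all $i$, then $k_*\ge N/\mathbf 1^T\xi$. In particular,*

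$$k_*\ge\frac N{\chi n},\qquad \chi=\max_i\frac{s_i\|a_i\|_\infty}{\|a_i\|_1}. \tag{5}$$

**Proof.** By (3), every fraction in (4) is at most 1, and $N/k_*\le\sum_iy_ia_i^T\xi/w_i^*\le\mathbf 1^T\xi$. To get (5), take $\xi=\chi\mathbf 1$. ∎

**Known estimates.** For $b=0$, the EM algorithm [She82] reaches accuracy $\varepsilon$ in $\ln n/\varepsilon$ passes ([Zha22]; see also [Chu26]). For equal weights $y_i$, the methods of [Cri22] for the dual pair of problems take $\tilde O(1/\varepsilon)$ passes. The Bregman gradient method of [Bau17] takes $\tilde O(n/\varepsilon)$ passes. Relative smoothness alone does not allow one to accelerate such methods ([Dra22], [Agu26]).

Among stochastic methods, dual averaging [Tsa24] takes $\tilde O(n^2/\varepsilon^2)$ operations for $b=0$. The estimates for the stochastic primal-dual method [Cha18] depend on operator norms and on the distance to a saddle point. Those for dual coordinate ascent in Poisson regression [Bom18] rely on a ridge penalty. We know of no published estimate for (1) which is free of such quantities and exhibits a gain from subsets at the accelerated rate.

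## 3 The accelerated Mirror Descent scheme

### 3.1 Accuracy certificates

Let $\phi(q)=q-1-\ln q\ge0$. For $v\in\mathbf R^m$, $v>0$, set

$$g(v)=\sum_iy_iv_ia_i,\qquad G(v)=\sum_iy_i(1+\ln v_i-b_iv_i),$$

$$\Phi(x,v)=G(v)+x^T(\mathbf 1-g(v)).$$

The function $\Phi$ is affine in $x$ and concave in $v$, and

$$F(x)=\Phi(x,v)+\sum_iy_i\,\phi(v_iw_i(x)). \tag{6}$$

Hence $G(v)\le F_*$ whenever $g(v)\le\mathbf 1$. We call $(x,u)$, with $x\ge0$ and $u>0$, an *$\eta$-pair* if

$$g(u)\le\mathbf 1,\qquad F(x)-G(u)\le\eta,\qquad u_iw_i(x)\ge\tfrac18\quad\forall i. \tag{7}$$

In an $\eta$-pair, $u$ certifies that $F(x)-F_*\le\eta$.

**Lemma 3.1** *A 2-pair can be computed in $O(1)N\ln(2n)$ operations.*

**Proof.** Let $\bar g(x)=\sum_iy_ia_i/w_i(x)$. Run $r=\lceil\log_2 2n\rceil$ EM steps $x_j^{t+1}=x_j^t\bar g_j(x^t)$ from $x^0=\mathbf 1/n$. All iterates satisfy $\mathbf 1^Tx^t\le1$, so

$$\sum_{t<r}\ln\bar g_j(x^t)=\ln(nx_j^r)\le\ln n.$$

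The function $\bar g_j$ is a sum of log-convex functions, so $\ln\bar g_j$ is convex. The average $x$ of $x^0,\dots,x^{r-1}$ therefore satisfies $\bar g(x)\le2\cdot\mathbf 1$. Take $u_i=1/(2w_i(x))$. Then $g(u)\le\mathbf 1$, and (6) gives $F(x)-G(u)\le\phi(1/2)+\mathbf 1^Tx\le2$. ∎

### 3.2 The setup

The scheme works in *stages*. A stage converts an $\eta$-pair $(\hat x,\hat u)$, $\eta\le2$, into an $\eta/2$-pair. Its geometry is adjusted to $\hat u$ as follows. Put

$$\mu_i=\min(\beta_i,\,y_i/\eta),\qquad c=\mathbf 1+\sum_i\mu_i\hat u_ia_i,\qquad X=\{z\ge0: c^Tz\le6\},$$

$$\alpha_i=\max_j\frac{a_{ij}}{c_j},\qquad\tau_i=y_i\hat u_i\alpha_i,\qquad\tau=\sum_i\beta_i\tau_i.$$

Call row $i$ *heavy* if $y_i\ge\eta\beta_i$, and *light* otherwise. The weights $c$ slow down the voxels that depend strongly on rows which are expensive but carry few counts.

**Lemma 3.2** (a) *$c^Tx_*\le5$.*

(b) *$\beta_i\tau_i\le y_i$ for heavy rows, and $\tau_i\le\eta$ for light rows.*

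(c) *$\tau\le2/k_*+5\eta$.*

**Proof.** By (6) and (7),

$$\sum_iy_i\phi(\hat u_iw_i^*)=F_*-\Phi(x_*,\hat u)\le F_*-G(\hat u)\le\eta. \tag{8}$$

Since $q\le2+2\phi(q)$ for all $q>0$, relations (3) and (8) give

$$c^Tx_*\le1+\sum_i\mu_i\hat u_iw_i^*\le1+2\sum_i\beta_i+\frac2\eta\sum_iy_i\phi(\hat u_iw_i^*)\le5.$$

Next, $c_j\ge\mu_i\hat u_ia_{ij}$ implies $\tau_i\le y_i/\mu_i$, which is (b).

Finally, $\alpha_i\le\|a_i\|_\infty$, so the rows with $\hat u_iw_i^*\le2$ contribute at most $2/k_*$ to $\tau$. By (8), the $y_i$ of the remaining rows sum to at most $\eta/\phi(2)\le4\eta$. By (b), each of these rows contributes at most $y_i+\eta\beta_i$. This proves (c). ∎

We equip $X$ with the entropy

$$h(z)=6\Big[\ln(n+1)+\sum_{j=0}^n\zeta_j\ln\zeta_j\Big],\qquad\zeta_j=\frac{c_jz_j}6\ \ (j\ge1),\qquad\zeta_0=1-\sum_{j\ge1}\zeta_j.$$

On $X$ one has $0\le h\le R\equiv6\ln(n+1)$. The Legendre transformation of $h$ is

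$$W(\xi)=\max_{z\in X}[\xi^Tz-h(z)]=6\ln\frac{1+\sum_j\exp(\xi_j/c_j)}{n+1},$$

and the maximum is attained at $z=W'(\xi)$.

### 3.3 The scheme

Set

$$T=\big\lceil47\max(1,\sqrt{\tau/\eta})\big\rceil,\qquad\Lambda_0=\frac R\eta,\qquad\gamma=\frac{47\Lambda_0}T,$$

$$\Lambda_t=\Lambda_0+t\gamma,\qquad\delta=\min\Big(\frac{y_{\min}}6,\frac\eta{48T}\Big).$$

Then

$$\Lambda_T=48\Lambda_0,\qquad\gamma\le\Lambda_0\min(1,\sqrt{\eta/\tau}). \tag{9}$$

A stage is as follows.

- *Initialization:* $x_0=\hat x$, $u_0=\hat u$.

- *Outer iteration $t$, $t=0,\dots,T-1$.* Write $x,u,\Lambda,\Lambda_+$ for $x_t,u_t,\Lambda_t,\Lambda_{t+1}$, and let $\theta=\gamma/\Lambda_+\le1/2$. For $v>0$ define

$$z(v)=W'\big(\Lambda g(u)+\gamma g(v)-\Lambda_+\mathbf 1\big),\qquad x(v)=(1-\theta)x+\theta z(v),$$

$$q_i(v)=v_iw_i(x(v)),\qquad\Gamma(v)=\sum_iy_i\phi(q_i(v)).$$

  O.1) Find $v>0$ with $\Gamma(v)\le\delta$.

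  O.2) Set $x_{t+1}=x(v)$ and $u_{t+1}=(1-\theta)u+\theta v$.

- *Result.* With $\eta'=\eta/16$, return $x_T$ and the vector

$$\tilde u=\frac{\frac34u_T+\frac14u'}{1+\eta'},\qquad u_i'=\Big(1-\frac{3\eta'\mu_i}{y_i}\Big)\hat u_i.$$

Note that $z(v)$ minimizes $\Lambda\Phi(z,u)+\gamma\Phi(z,v)+h(z)$ over $X$. The equality $\Gamma(v)=0$ would mean that $\mathbf 1-g(v)$ is the gradient of $F$ at the *new* point $x(v)$. In this sense the step is implicit.

**Theorem 3.1** *Let $\Psi_t=\min_{z\in X}[\Lambda_t\Phi(z,u_t)+h(z)]$. Whatever admissible vectors are chosen in O.1, for $0\le t\le T$ one has*

$$\Lambda_tF(x_t)\le\Psi_t+2R,\qquad F(x_t)\le F_*+3R/\Lambda_t,\qquad w_i(x_t)\ge w_i(\hat x)/48. \tag{10}$$

*Moreover, $(x_T,\tilde u)$ is an $\eta/2$-pair.*

**Proof.** $1^0$. By (7), $\Psi_0\ge\Lambda_0G(\hat u)\ge\Lambda_0F(\hat x)-R$. Concavity of $\Phi$ in its second argument gives

$$\Psi_{t+1}\ge\Lambda\Phi(z(v),u)+\gamma\Phi(z(v),v)+h(z(v))\ge\Psi_t+\gamma\Phi(z(v),v).$$

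By (6),

$$\Lambda F(x)+\gamma\Phi(z(v),v)\ge\Lambda_+\Phi(x(v),v)=\Lambda_+[F(x_{t+1})-\Gamma(v)].$$

Thus an outer iteration increases $\Lambda_tF(x_t)-\Psi_t$ by at most $\Lambda_T\delta\le R/T$. This proves the first inequality in (10). It follows that

$$F(x_t)\le\Phi(z,u_t)+3R/\Lambda_t\qquad\forall z\in X. \tag{11}$$

Taking $z=x_*$, which lies in $X$ by Lemma 3.2, we get the second inequality in (10). The third holds because $\Lambda_tw_i(x_t)$ is nondecreasing in $t$.

$2^0$. Let $\nu\ge0$ be the smallest number with $g(u_T)\le\mathbf 1+\nu c$. Then $\min_X\Phi(\cdot,u_T)=G(u_T)-6\nu$. Since $3R/\Lambda_T=\eta'$, inequality (11) gives

$$F_*\le F(x_T)\le G(u_T)-6\nu+\eta'. \tag{12}$$

On the other hand, $G(u_T)\le\Phi(x_*,u_T)+\nu c^Tx_*\le F_*+5\nu$. Hence $\nu\le\eta'$.

We have $3\eta'\mu_i/y_i\le3/16$, so $u'>0$. Also $g(u')\le\mathbf 1-3\eta'(c-\mathbf 1)$. Therefore

$$\tfrac34g(u_T)+\tfrac14g(u')\le(1+\tfrac34\eta')\mathbf 1,$$

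and $g(\tilde u)\le\mathbf 1$.

$3^0$. Multiplying the coordinates of $v$ by factors $\rho_i\in(0,1]$ decreases $G(v)$ by at most $\sum_iy_i\ln(1/\rho_i)$. Together with (7) and (10), this gives

$$G(u')\ge G(\hat u)-6\eta'\ge F_*-\eta-6\eta'\ge F(x_T)-\eta-7\eta'.$$

By (12) and concavity of $G$,

$$F(x_T)-G(\tilde u)\le\tfrac34\eta'+\tfrac14(\eta+7\eta')+\eta'\le\eta/2.$$

$4^0$. Since $\Gamma(v)\le y_{\min}/6$ and $\phi(1/2)>1/6$, all $q_i(v)$ are at least $1/2$. Consequently,

$$\Lambda_+^2\,u_{t+1,i}\,w_i(x_{t+1})\ge\Lambda^2u_iw_i(x)+\gamma\Lambda_+q_i(v)\ge\Lambda^2u_iw_i(x)+\tfrac14(\Lambda_+^2-\Lambda^2).$$

Summing over $t$, we get $u_{T,i}w_i(x_T)\ge\frac14(1-48^{-2})$. As $\eta'\le1/8$, we have $\tilde u\ge\frac23u_T$, and the last condition in (7) follows. ∎

## 4 Row-action version of the scheme – the RAMD method

### 4.1 The inner loop

It remains to implement O.1. Fix an outer iteration and write $w_i=w_i(x)$. For the current vector $v$ put

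$$\pi_i=\theta v_iw_i(z(v)),\qquad\bar\pi_i=1-(1-\theta)v_iw_i,\qquad\sigma_i=\gamma y_iv_i\alpha_i,$$

so that $q_i-1=\pi_i-\bar\pi_i$. Define the sampling weights

$$\omega_i=\begin{cases}1+\sigma_i(\pi_i+\bar\pi_i),&\text{row $i$ heavy},\\ 1+\sigma_i,&\text{row $i$ light}.\end{cases} \tag{13}$$

We shall see that $\bar\pi_i\ge0$ at all times. The inner loop is as follows.

- *Initialization:* $v_i=\min\{\hat u_i,\ 1/((1-\theta)w_i)\}$ for all $i$.

- *Inner iteration:*

  I.1) Draw a row $i$ with probability proportional to $\omega_i$.

  I.2) With probability $\beta_i$, compute $\Gamma(v)$, and terminate if $\Gamma(v)\le\delta$.

  I.3) Replace $v_i$ with $v_i(1+d)$, where $d=\dfrac{1-q_i}{2\omega_i\max(1,q_i)}$.

The RAMD method starts from the pair of Lemma 3.1 and runs stages, with this inner loop, until it has an $\eta$-pair with $\eta\le\varepsilon$.

### 4.2 The efficiency estimate

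Our main result is the following.

**Theorem 4.1** *For every problem (1) and every $\varepsilon\in(0,1]$, the RAMD method terminates with probability 1. It returns $x\ge0$ and $u>0$ with $g(u)\le\mathbf 1$ and*

$$F(x)-F_*\le F(x)-G(u)\le\varepsilon.$$

*It stores $O(1)N$ numbers, and its expected number of operations is at most*

$$O(1)\,\mathcal L^4N\left(\ln\frac3\varepsilon+\frac1{\sqrt{k_*\varepsilon}}\right). \tag{14}$$

*In particular, the expected cost is $\tilde O(N+\sqrt{\chi Nn/\varepsilon})$, and it is always $\tilde O(N/\sqrt\varepsilon)$.*

**Proof.** By Theorem 3.1, it suffices to bound the cost. In steps $1^0$–$6^0$ we consider a single inner loop of a stage with $\varepsilon<\eta\le2$.

Let $\psi(q)=(1-q)^2/\max(1,q)$ and $H=\sum_iy_i\psi(q_i)$. We use three elementary inequalities:

$$(1-q)_+\le\sqrt{2\phi(q)},\qquad(q-1)_+\le\psi(q)+\sqrt{\psi(q)},\qquad\phi(q)\le\psi(q)\big[1+(\ln\tfrac1q)_+\big]. \tag{15}$$

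For $q<1$, they follow from $\phi(q)=\sum_{k\ge2}(1-q)^k/k$. For $q\ge1$, they follow from $(q-1)^2=\psi(q)q$ and $\ln q\ge1-1/q$.

$1^0$. *The merit function.* Let

$$\begin{aligned}D(v)&=\min_{z\in X}\big[\Lambda\Phi(z,u)+\gamma\Phi(z,v)+h(z)\big]+\Lambda\Phi(x,v)\\&=\Lambda G(u)+\gamma G(v)-W\big(\Lambda g(u)+\gamma g(v)-\Lambda_+\mathbf 1\big)+\Lambda\Phi(x,v),\end{aligned}$$

and let $E(v)=(\sup D-D(v))/\Lambda_+$. For every $v'>0$,

$$\begin{aligned}D(v')&\le\Lambda\Phi(z(v),u)+h(z(v))+\Lambda_+\Phi(x(v),v')\\&\le\Lambda\Phi(z(v),u)+h(z(v))+\Lambda_+F(x(v))=D(v)+\Lambda_+\Gamma(v).\end{aligned}$$

Hence

$$E(v)\le\Gamma(v). \tag{16}$$

Note also that $\partial D/\partial v_i=\Lambda_+y_i(1-q_i)/v_i$. This derivative is negative when $\bar\pi_i<0$. The initial $v$ is obtained from $\hat u$ by decreasing exactly those coordinates for which $\bar\pi_i<0$, until $\bar\pi_i=0$. So initially $D(v)\ge D(\hat u)$ and all $\bar\pi_i$ are nonnegative.

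$2^0$. *One row action.* Assume that $\bar\pi_i\ge0$. We claim that I.3 preserves this inequality and decreases $E$ by at least

$$\frac{y_i\psi(q_i)}{4\omega_i}. \tag{17}$$

Let $K=\omega_i\max(1,q_i)$, so that $d=(1-q_i)/(2K)$. We have $|1-q_i|\le\pi_i+\bar\pi_i$ and $\pi_i\le q_i$. Therefore, in both cases of (13),

$$|d|\le\tfrac12,\qquad\sigma_i|d|\le\tfrac12,\qquad K\ge1+\sigma_i\pi_i.$$

The update changes the $j$th exponent in $W$ by $\kappa_j=\gamma y_iv_i\,d\,a_{ij}/c_j$, and $|\kappa_j|\le\sigma_i|d|\le1$. With $z=z(v)$, the increment of $W$ is

$$6\ln\Big(1+\tfrac16\sum_jc_jz_j(e^{\kappa_j}-1)\Big)\le\sum_jc_jz_j(\kappa_j+\kappa_j^2)\le\gamma y_iv_i\,(a_i^Tz)\,(d+\sigma_id^2).$$

The remaining terms of $D$ change by

$$\Lambda_+y_i\ln(1+d)-y_iv_i\,d\,(\gamma b_i+\Lambda w_i).$$

Since $\ln(1+d)\ge d-d^2$ for $|d|\le1/2$, the increment of $D/(\Lambda_+y_i)$ is at least

$$\ln(1+d)-q_id-\sigma_i\pi_id^2\ge(1-q_i)d-Kd^2=\frac{\psi(q_i)}{4\omega_i}.$$

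This proves (17). If $d\le0$, then $\bar\pi_i$ does not decrease. If $d>0$, then $d\le1-q_i$, whence

$$(1-\theta)v_iw_i(1+d)\le q_i(2-q_i)\le1.$$

The claim is proved.

$3^0$. *Bounds along the loop.* By (7) and (10),

$$D(\hat u)\ge\Psi_t+\Lambda_+G(\hat u)\ge(\Lambda+\Lambda_+)F_*-2R-\Lambda_+\eta.$$

Now take $z=x_*$ in the definition of $D$, and use (6) and (10). For every $v>0$ we get

$$D(v)\le(\Lambda+\Lambda_+)F_*+4R-\Lambda\sum_iy_i\phi(v_iw_i).$$

Recall that $R\le\Lambda\eta$ and $\Lambda_+\le2\Lambda$. By $1^0$ and $2^0$, all inner iterates satisfy $D(v)\ge D(\hat u)$. Hence they all satisfy

$$E(v)\le8\eta,\qquad\sum_iy_i\phi(v_iw_i)\le8\eta. \tag{18}$$

Since $\bar\pi_i\ge0$ and $\Lambda w_i\ge\Lambda_0w_i(\hat x)$, we also have

$$v_i\le\frac{\Lambda_+}{\Lambda w_i}\le\frac{48}{w_i(\hat x)}\le384\,\hat u_i,\qquad\text{so that}\qquad\sigma_i\le384\,\gamma\tau_i. \tag{19}$$

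Next we bound $q_i$ from below. From (7) and (10),

$$w_i\ge\frac1{384\,\hat u_i}\ge\frac{y_i\|a_i\|_\infty}{384}.$$

Therefore $w_i(z)\le6\|a_i\|_\infty+b_i\le2305\,w_i/y_i$ for all $z\in X$, and the same bound holds for $w_i(x(v))$.

Initially $v_iw_i\ge1/384$. The coordinate $v_i$ decreases only when $q_i>1$. In that case $1+d\ge1/q_i$, so its new value is at least $1/w_i(x(v))$. Thus $v_iw_i\ge y_i/2305$ at all times, and $q_i\ge v_iw_i/2\ge y_{\min}/4610$. By (15),

$$\Gamma(v)\le O(1)\,\mathcal LH. \tag{20}$$

$4^0$. *The total sampling weight.* We claim that

$$S\equiv\sum_i\beta_i\omega_i\le O(1)\,R\max(1,H/\eta). \tag{21}$$

The terms 1 in (13) contribute 1 to $S$. By (19), (9) and Lemma 3.2(b), the light rows contribute in addition at most $384\gamma\eta\le384R$.

For a heavy row, $\bar\pi_i\le\theta+(1-v_iw_i)_+$. By (15),

$$\pi_i+\bar\pi_i=2\bar\pi_i+q_i-1\le2\theta+2\sqrt{2\phi(v_iw_i)}+\sqrt{\psi(q_i)}+\psi(q_i).$$

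Multiply by $\beta_i\tau_i$ and sum over the heavy rows. These multipliers are at most $y_i$, and their sum is at most $\tau$. The Cauchy–Schwarz inequality and (18) give

$$\sum_{i\ \text{heavy}}\beta_i\tau_i(\pi_i+\bar\pi_i)\le2\theta\tau+8\sqrt{\tau\eta}+\sqrt{\tau H}+H.$$

By (9), we have $\theta\le\sqrt{\eta/\tau}$, $\gamma\le R/\sqrt{\tau\eta}$ and $\gamma\le R/\eta$. So $\gamma$ times the right hand side is at most

$$R\big(10+\sqrt{H/\eta}+H/\eta\big).$$

In view of (19), this proves (21).

$5^0$. *The length of the loop.* Charge $\beta_i$ for an inner iteration in which row $i$ is drawn. Let $\Omega=\sum_i\omega_i$. Given the past, the expected charge is $S/\Omega$.

Consider an iteration with $\Gamma(v)>\delta$. It cannot terminate the loop. By (17) and (21), the conditional expectation of the decrease in $E$ is at least

$$\frac H{4\Omega}\ge\frac S\Omega\cdot\frac{\min(H,\eta)}{O(1)R}.$$

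By (16), (18) and (20),

$$E+\delta\le\min(2\Gamma(v),9\eta)\le O(1)\,\mathcal L\min(H,\eta).$$

Since $R\le6\mathcal L$, the quantity $P=\ln(1+E/\delta)$ decreases in conditional expectation by at least $(S/\Omega)/(O(1)\mathcal L^2)$.

Now $P$ is nonnegative and never increases. It starts at no more than $\ln(1+8\eta/\delta)\le O(1)\mathcal L$, because $T\le O(1)/\sqrt\varepsilon$ by Lemma 3.2(c). The expected total charge for the iterations with $\Gamma(v)>\delta$ is therefore at most $O(1)\mathcal L^3$.

An iteration with $\Gamma(v)\le\delta$ terminates the loop with conditional probability $S/\Omega$, which equals its expected charge. So the expected total charge for such iterations is at most 1. Every charge is at least $1/N$, hence the loop terminates with probability 1.

$6^0$. *The cost of an inner iteration.* Let $\xi$ be the current argument of $W'$. We store the numbers $Z_j=\exp(\xi_j/c_j)$ and $Z=1+\sum_jZ_j$, so that $z_j=6Z_j/(c_jZ)$. Changing $v_i$ affects only $s_i$ of the $Z_j$. Thus computing $d$ and updating these numbers takes $O(1)s_i$ operations.

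To perform I.1, write $\omega_i=\omega_i^0+\sum_jz_j\omega_{ij}$, where

$$\omega_i^0=1+\sigma_i(\theta v_ib_i+\bar\pi_i),\qquad\omega_{ij}=\sigma_i\theta v_ia_{ij}\qquad\text{for heavy rows},$$

and $\omega_i^0=1+\sigma_i$, $\omega_{ij}=0$ for light rows. These nonnegative coefficients depend on $v$ only through $v_i$. We keep balanced binary trees of partial sums for the following arrays:

- the numbers $\omega_i^0$;
- for each column $j$, the numbers $\omega_{ij}$ with $a_{ij}>0$, whose total we call $C_j$;
- the numbers $Z_jC_j/c_j$.

With probability $\sum_i\omega_i^0/\Omega$ we draw a row from the first tree. Otherwise we draw a voxel $j$ from the last tree, and then a row from the tree of column $j$. The result has the distribution required in I.1.

A change of $v_i$ alters $O(1)s_i$ leaves. So I.1 and I.3 together cost $O(1)s_i\ln(2N)$ operations. The test I.2 costs $O(1)N$ operations and is made with probability $s_i/N$. Building all the structures takes $O(1)N$ operations and memory. By $5^0$, the expected cost of an outer iteration is at most $O(1)N\mathcal L^4$.

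$7^0$. By Lemma 3.2(c), a stage has at most $O(1)(1+1/\sqrt{k_*\eta})$ outer iterations. Summing over those $\eta=2,1,\frac12,\dots$ which exceed $\varepsilon$, and adding the cost from Lemma 3.1, we arrive at (14). The last statement of the theorem follows from Lemma 2.1. ∎

**Discussion.** Several ingredients of the method are known. The outer scheme is a contracting proximal method in the sense of [Doi20], analyzed by Nesterov's excessive gap technique [Nes05]. Dual coordinate ascent inside an accelerated outer loop appears in [Sha16]. Sampling probabilities which adapt to the iterate are studied in [Csi15]. Step $6^0$ follows an idea of Sidford and Tian [Sid18], who sample coordinates in two steps according to local smoothness in $\ell_\infty$ regression. For least squares, the corresponding gain over full-gradient methods is given by accelerated coordinate descent [Lee13].

The difficulty in (1) is that the curvature of $D$ along $v_i$ grows with $\pi_i$. This quantity depends on the current point $z(v)$, and we have no useful bound on its maximum over the rows. Sampling according to (13) replaces the maximum by an average. Estimate (21) bounds the average in terms of the accuracy already reached and of the progress $H$ available to the next step. The weights $c$ make this estimate valid for arbitrary counts and row lengths. The sampling rule also has a physical reading: draw a voxel from the current image, then draw a line through that voxel.

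### 4.3 Complexity of deterministic Ordered Subsets methods

We now show that the gain in (14) is not available in the classical Ordered Subsets framework. Let the rows be partitioned into subsets $I_1,\dots,I_k$, and let $A_\ell$ be the submatrix formed by the rows in $I_\ell$.

A *deterministic subset method* knows $y$, $b$ and the partition, but learns about $A$ only through *calls*. In a call it chooses $\ell$ and arbitrary real vectors $\xi,\zeta$, and receives $A_\ell\xi$ and $A_\ell^T\zeta$. Its choices and its output $x\ge0$ may be arbitrary functions of the earlier answers. A pass over the data consists of $k$ calls.

This class contains Ordered Subsets EM and OSMD, with any deterministic order of the subsets. It also contains all deterministic methods based on values and gradients of $F$, including quasi-Newton ones.

**Proposition 4.1** *Let $k$ be even, let $J\ge2$, let $M\ge4Jk$ be a multiple of $k$, and let $m=n=JM$. There is a partition of the rows into $k$ equal subsets with the following property. For every deterministic subset method making at most $(J-1)k/2$ calls, there is a problem (1) with*

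$$b=0,\qquad y=Ax_*,\qquad y_{\min}\ge\frac1{2n},\qquad A_\ell^T\mathbf 1=\frac1k\mathbf 1\quad\forall\ell,\qquad k_*\ge\frac M2,$$

*on which the output of the method satisfies $F(x)-F_*\ge10^{-4}J^{-2}$.*

The proof is in the Appendix. Thus these methods need $\Omega(\varepsilon^{-1/2})$ passes in the worst case, even for noiseless data and exactly balanced subsets. For $M=4J^2k$, RAMD solves the same problems to accuracy $10^{-5}J^{-2}$ at the expected cost of $O(1)\ln^5(Jk)$ passes. The proposition does not cover randomized methods, or methods which read individual entries of $A$. RAMD does both.

## 5 Applications

**PET.** In the *line model*, the voxels are half-open unit cubes filling a box. The probability $p_{ij}$ is the length of line $i$ inside voxel $j$, multiplied by an arbitrary positive factor depending on $i$. This factor accounts for attenuation and detector efficiency. Let $\varkappa=\max_jp_j/\min_jp_j$.

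**Corollary 5.1** *In the line model, for arbitrary counts and background and any $\Delta\in(0,B]$, RAMD finds an image whose total log-likelihood is within $\Delta$ of the maximum. Its expected cost is*

$$\tilde O\Big(N+\sqrt{\varkappa\,NnB/\Delta}\Big).$$

**Proof.** A chord of length $l$ crosses at most $\sqrt3\,l+3$ grid planes, so $s_i\le\sqrt3\,l+4$. Its length inside any one voxel is at most $\min(\sqrt3,l)$. The product of these two bounds is at most $7l$. By (2), it follows that $\chi\le7\varkappa$. Apply Theorem 4.1 with $\varepsilon=\Delta/B$. ∎

For list-mode data, every event is a row. Then $N=\bar sB$, where $\bar s$ is the average number of voxels on a line, and the number of passes is

$$\tilde O\Big(1+\sqrt{\frac{\varkappa\,n}{\bar s\,\Delta}}\Big).$$

The number of events enters only through the logarithmic factors, whereas the estimate for EM is $B\ln n/\Delta$ passes. In particular, a polylogarithmic number of passes brings the log-likelihood within $\varkappa n/\bar s$ of its maximum, on every data set. For comparison, in a regular model with $n$ parameters the log-likelihood of the true parameter falls short of the maximum by about $n/2$.

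**Mixtures.** Given observations $\xi_1,\dots,\xi_m$ and atoms $\vartheta_1,\dots,\vartheta_n$ in a Euclidean space, let

$$a_{ij}=\exp(-\|\xi_i-\vartheta_j\|_2^2/2),\qquad y_i=1/m,\qquad b=0.$$

Then (1) is the ML problem for the weights of a Gaussian location mixture. Normalizing a solution so that its coordinates sum to 1 does not increase $F$.

**Corollary 5.2** *Suppose that there are $K$ atoms such that every observation lies within distance 1 of one of them. Given $A$, RAMD maximizes the total log-likelihood to within 1 at expected cost $\tilde O(mn\sqrt K)$.*

**Proof.** Apply Lemma 2.1 to the vector equal to $2n$ on these $K$ atoms and to 0 elsewhere. This gives $k_*\ge m/(2K)$. Now use Theorem 4.1 with $\varepsilon=1/m$. ∎

When $K$ is polylogarithmic in $m$, the cost is nearly linear in the size of the matrix, however fine the grid of atoms.

## 6 Conclusions

1. For Poisson ML reconstruction, the gain from processing the data in small portions is provable and can be combined with acceleration. When the nonzero entries in each row are comparable, the expected cost is $\tilde O(N+\sqrt{Nn/\varepsilon})$.

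2. Deterministic methods which only project and back-project prescribed subsets need $\Omega(\varepsilon^{-1/2})$ passes in the worst case, whatever order they use.

3. We have not shown that (14) is optimal among randomized methods. The method stores the matrix, its constants have not been optimized, and it has not been tested numerically.

## 7 Appendix: Proof of Proposition 4.1

We adapt the adversary construction of [Nem83] to nonnegative matrices. The device of placing each link of a chain in subsets which have not just been called is taken from [Woo16].

$1^0$. *The problems.* Split both the rows and the columns into $J$ layers of size $M$. Each subset $I_\ell$ receives $M/k$ rows from every layer. For a vector $x$, let $x^t$ be its part in layer $t$, with the convention $x^0=x^J$.

We shall choose vectors $\rho_t,\kappa_t\in[-1,1]^M$, $t=1,\dots,J$, each of squared Euclidean norm $M/4$. Each $\kappa_t$ will have zero sum, and each $\rho_t$ will have zero sum on every subset. Put $\kappa_0=0$ and define $A$ by

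$$(Ax)^t=\frac1{2M}\Big[(\mathbf 1\mathbf 1^T+\rho_t\kappa_t^T)x^t+(\mathbf 1\mathbf 1^T-\rho_t\kappa_{t-1}^T)x^{t-1}\Big].$$

The entries of $A$ lie in $[0,1/M]$, its row sums equal 1, and $A_\ell^T\mathbf 1=\mathbf 1/k$. Thus $M\le s_i\le2M$ and $\chi\le2$. By (5), $k_*\ge M/2$.

Let $x_*^t=(\mathbf 1+\kappa_t)/n$ and $y=Ax_*$. Then

$$y^1=\frac{\mathbf 1+\rho_1/8}n,\qquad y^t=\frac{\mathbf 1}n\quad(t>1).$$

So $y$ depends on $\rho_1$ only. Since $\phi(q)\ge(\sqrt q-1)^2$, every $x\ge0$ satisfies

$$F(x)-F(x_*)=\sum_iy_i\,\phi\big((Ax)_i/y_i\big)\ge Q^2,\qquad Q=\big\|\sqrt{Ax}-\sqrt y\big\|_2, \tag{24}$$

with square roots taken coordinatewise. In particular, $x_*$ is optimal.

$2^0$. *A choice of vectors.* Every subspace of $\mathbf R^M$ of codimension at most $3M/4$ contains a vector from $[-1,1]^M$ of squared norm $M/4$. Indeed, a vertex of its intersection with the cube has at least $M/4$ coordinates equal to $\pm1$, and it remains to scale this vertex down.

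$3^0$. *The adversary.* Choose $\rho_1$ and $\kappa_1$ subject to the zero-sum conditions. We may assume that the method makes exactly $(J-1)k/2$ calls. Divide them into $J-1$ phases of $k/2$ calls each.

During phase $r$, answer according to the matrix in which $\rho_t$ is replaced by 0 for all $t>r$. This matrix involves only $\rho_t,\kappa_t$ with $t\le r$. After phase $r$, choose the next two vectors subject to the zero-sum conditions and to the following requirements:

- $\rho_{r+1}$ vanishes on the subsets called in phase $r$. It is also orthogonal to the part in layer $r+1$ of every vector $\zeta$ submitted so far, extended by zeros.
- $\kappa_{r+1}$ is orthogonal to the part in layer $r+1$ of every vector $\xi$ submitted so far. If $r+1=J$, it is also orthogonal to the part $x^J$ of the output.

Each vector is subject to at most $M/2+(J+1)k/2\le3M/4$ linear conditions, so the choice is possible by $2^0$.

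The answers given in phase $r$ agree with the final matrix. Indeed, the omitted terms are $\rho_t\kappa_t^T$ and $\rho_t\kappa_{t-1}^T$ with $t>r$. They do not affect back-projections, by the choice of the $\rho_t$. They do not affect projections, by the choice of the $\kappa_t$, with the possible exception of $\rho_{r+1}\kappa_r^T$. This last term vanishes on the subsets called in phase $r$.

$4^0$. *The error.* Let $x$ be the output, and let $d_t=\kappa_t^T(x^t-x_*^t)$. Then $d_0=0$ and $d_J=-1/(4J)$. Moreover,

$$\rho_t^T(Ax-y)^t=\tfrac18(d_t-d_{t-1}).$$

Summing over $t$, we get $\|Ax-y\|_1\ge1/(32J)$.

By the Cauchy–Schwarz inequality, $\|Ax-y\|_1\le Q(Q+2)$. Hence $Q\ge1/(96J)$, and (24) gives $F(x)-F_*\ge10^{-4}J^{-2}$. ∎
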